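\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\begin{document}
\begin{frontmatter}
\title{Local Dominance from a Random Start:\\ Baldwin's Rule in Large Three-Candidate Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the local-dominance model, Plurality voters see the current scores up to an error $r$, and abandon any ballot that is dominated within this error. We ask which voting rule $n$ such voters compute when they start from uniformly random ballots and move in random order, as $n$ grows and the distribution of preferences converges.

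We answer this for three candidates and the $\ell_1$ or $\ell_\infty$ distance, when the limiting preferences have no Borda or majority ties. For $r\ll\sqrt n$ the winner is asymptotically uniform. From $r\gg\sqrt n$ up to an explicit linear threshold, the voters eliminate the Borda loser and hold a runoff, which is Baldwin's rule. Above the threshold they compute Borda's rule. In the middle range, Plurality thus elects the Condorcet winner with high probability whenever one exists, although the same voters may elect the Condorcet loser if they start truthfully.

Two extensions hold for $\sqrt n\ll r\ll n$ and voters who move only to possible winners. With three candidates, Baldwin's rule persists when individual uncertainty levels are drawn uniformly from $\{0,\dots,r\}$. With any fixed number of candidates, a common level and the $\ell_\infty$ distance, the winner is given by an explicit elimination rule for almost every preference distribution. This rule fails the Condorcet criterion from four candidates on.
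\end{abstract}

\begin{keyword}
Local dominance \sep Iterative voting \sep Condorcet winner \sep Baldwin's rule
\end{keyword}
\end{frontmatter}

\section{Introduction}

A Plurality ballot names one candidate, and it is well known that this is too little information to find a Condorcet winner. Strategic voters reveal more, since their decisions to change a vote depend on their whole ranking. A model of strategic behavior thus turns Plurality into some other map from preferences to winners. To evaluate Plurality under that model, we need to know the map.

We study this question in the local-dominance model of \citet{MLR14}. A voter regards every score vector within distance $r$ of the current one as possible. She changes her vote when another ballot is never worse, and sometimes better, over these vectors. The model has many equilibria, so the winner could be expected to depend heavily on the initial state. Yet in the simulations of Meir et al., most \emph{random} initial states led to the same winner when $r$ was intermediate. Such a state carries no information on preferences, so this winner is selected by the dynamics alone. Who is it?

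\begin{example}\label{ex}
A large electorate has the following preferences, where $abc$ stands for $a\succ b\succ c$.
\[
\begin{array}{ccccc}
abc&bac&bca&cab&cba\\
30\%&22\%&12\%&22\%&14\%
\end{array}
\]
Candidate $a$ is the Condorcet winner, but has the fewest first places. The Plurality winner $c$ is the Condorcet loser. Borda's rule elects $b$, and so does a runoff between the two Plurality leaders.
\end{example}

Take the $\ell_1$ distance, and let $r$ be $1\%$ of the electorate. The truthful state is then an equilibrium, and $c$ wins. We will show that from random ballots, $a$ wins with probability tending to one. This remains true for every fixed positive ratio $r/n<7/75$. For $r/n>7/75$ the winner is $b$.

\paragraph{Our contribution}
All our results concern large electorates, a uniformly random initial state, and a random order of moves. The main one, Theorem~\ref{th:main}, is for three candidates and the original response function of Meir et al., under the $\ell_1$ or $\ell_\infty$ distance. Barring ties, if $r\gg\sqrt n$ and $r/n$ stays below an explicit threshold, the voters implement Baldwin's rule. In particular, they elect the Condorcet winner whenever there is one. Both bounds on $r$ are sharp (Proposition~\ref{pr:outside}).

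We then consider voters who move only to possible winners, with $\sqrt n\ll r\ll n$. Theorem~\ref{th:diverse} shows that the three-candidate result survives when uncertainty levels are spread uniformly. Theorem~\ref{th:many} identifies the winner for any fixed number of candidates and almost all preferences, under the $\ell_\infty$ distance. The rule that emerges eliminates one candidate per round, and in round $j$ it scores a first place by $1$ and a last place by $-1/j$.

\section{Literature Review}

\paragraph{Local dominance}
Dominance over a set of possible states was studied by \citet{CWX11}. \citet{MLR14} derived this set from a distance, and studied convergence of the resulting dynamics. \citet{Meir15} proved convergence from arbitrary states, for candidate-wise distances and voters who move to undominated candidates. Richer beliefs are treated by \citet{LMOP19} and \citet{SD26}. These theorems do not say who wins. Our Lemmas~\ref{le:pivot} and~\ref{le:response} are finite versions of the description of moves in \citet[Lemmas 2--4]{Meir15}.

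\paragraph{Outcomes of iterative voting}
For best responses \citep{MPRJ10}, the quality of the winner reached from the truthful state has been analyzed in the worst case \citep{BCMP13} and on average \citep{KX21,KX24}. Kavner and Xia show that a near-tie between two leaders is resolved by majority, and Lemma~\ref{le:runoff} plays the same role here. Best responses, however, change nothing unless the election is nearly tied; see also \citet{MSTW25}.

The closest results identify a runoff rule within other Plurality dynamics. \citet{RWK12} obtain a rule related to instant runoff in special cases of their polling model. \citet{WBW26} show that synchronous trembling-hand responses typically lead from the truthful state to a runoff between the two leaders. Neither kind of runoff elects the Condorcet winner in Example~\ref{ex}.

\paragraph{Electing Condorcet winners}
Condorcet winners arise under Plurality when coalitions can deviate \citep{SS04}, and on certain profiles through iterated removal of dominated strategies \citep{DL04}. They also arise under Approval voting with the leader rule \citep{Laslier09}, although the associated dynamics can cycle \citep{Kloeckner20}. Our voters use Plurality ballots, act alone, and know nothing of the preferences of others. The rule they compute is due to \citet{Baldwin26}, and its Condorcet consistency rests on an observation of \citet{Nanson82}.

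\section{The Formal Model}

\paragraph{Basic notations}
There is a fixed set $M$ of $m\ge3$ candidates. Each of $n$ voters has a strict ranking $\succ_i$ with top candidate $q_i$. A \emph{state} $\vec a\in M^n$ lists the votes, and $s(c)$ is the score of $c$. The winner $f(\vec s)$ has the highest score, with ties broken by a fixed order. We write $f(\vec s,c)$ for the winner after a vote is added to $c$. It is either $c$ or $f(\vec s)$.

We consider a sequence of profiles in which the fraction of voters with ranking $\sigma$ tends to $p_\sigma$. Let $N_{ab}$ be the number of voters who prefer $a$ to $b$, and let $p(a\succ b)=\lim N_{ab}/n$. For $c\in K\subseteq M$, let $\first_K(c)$ and $\last_K(c)$ be the probabilities under $p$ that $c$ is ranked first and last within $K$. Define
\[
B(c)=\first_M(c)-\last_M(c),\qquad \rho=\frac{\max B-\min B}{m}.
\]
We write $x\ll y$ for $x=o(y)$, and \emph{w.h.p.} for ``with probability tending to one''.

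For $m=3$ we have $B(c)=\sum_{d\ne c}\bigl(p(c\succ d)-\frac12\bigr)$, the centered Borda score. \emph{Baldwin's rule} removes the minimizer of $B$ and elects the majority winner among the other two. A Condorcet winner $w$ of $p$ has $B(w)>0$, and $B$ sums to zero. Hence Baldwin's rule elects $w$.

\subsection{Local dominance and random dynamics}

Let $S_i$ be the set of vectors in $\mathbb N^m$ within distance $r$ of the scores of all voters except $i$. Throughout, \emph{the distance is $\ell_\infty$, or else $m=3$ and it is $\ell_1$}. The \emph{reach} $R$ is the bound that this puts on the change in a difference of two scores: $R=r$ for $\ell_1$, and $R=2r$ for $\ell_\infty$.

Ballot $d$ \emph{dominates} ballot $c$ for voter $i$ if $f(\vec s',d)\succeq_i f(\vec s',c)$ for all $\vec s'\in S_i$, strictly for at least one. Candidate $d$ is a \emph{possible winner} for $i$ if $f(\vec s',d)=d$ for some $\vec s'\in S_i$.

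\begin{definition}
A \emph{greedy} voter moves to her favorite among the candidates that dominate her current vote. A \emph{direct} voter moves to her favorite among the possible winners that dominate it. If there is no such candidate, she stays. A state in which every voter stays is an \emph{equilibrium}.
\end{definition}

Greedy voters are those of \citet{MLR14}. Direct voters are a finite counterpart of the strict voters of \citet{Meir15}, who in the nonatomic model always move to their favorite possible winner. The voters are all greedy or all direct, and except in Theorem~\ref{th:diverse} they share the same $r$.

\begin{definition}
In the \emph{random dynamics}, the initial votes are independent and uniform on $M$. At each step, one voter is drawn uniformly from those who have a move, and makes it. At an equilibrium the state stays fixed.
\end{definition}

Superscripts denote time, as in $s^t(c)$.

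\subsection{An intuitive description of the dynamics}

Let $m=3$. The initial scores differ by about $\sqrt n$, so for $R\gg\sqrt n$ every candidate is a possible winner. A voter then moves only if she is voting for her last choice, and she moves to her first. Thus $s(c)$ changes at rate $B(c)$, and the Plurality tally records Borda scores. The Borda loser is the first to fall $R$ votes behind, after which the other two compete alone.

Two things could spoil this picture. Greedy voters keep sending votes to the eliminated candidate, who might return. Also, the dynamics can stop as soon as one finalist leads by about $R$, and an early lead may belong to the finalist whom the majority opposes. Most of the proof consists of excluding these events.

\section{Convergence from a Random State}

\subsection{Strategic responses and possible winners}

The \emph{lag} of $c$ is $\lambda_c=\max_e s(e)-s(c)$. We call $c$ \emph{viable} if $\lambda_c\le R-10$, \emph{hopeless} if $\lambda_c\ge R+10$, and \emph{marginal} otherwise.

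\begin{lemma}\label{le:pivot}
Fix a voter $i$. No hopeless candidate is a possible winner. For distinct viable $c,d$ there is $\vec s^{cd}\in S_i$ with $f(\vec s^{cd},c)=c$ and $f(\vec s^{cd},e)=d$ for all $e\ne c$.
\end{lemma}
\begin{proof}
A hopeless candidate trails the current leader by at least $9$ throughout $S_i$.

Let $\hat{\vec s}$ be the scores without $i$, and let $\mu=\min\{\hat s(c),\hat s(d)\}$. Then $\max\hat{\vec s}-\mu\le R-9$. Give $c$ the score $z$. Give $d$ the score $z$ if it wins ties against $c$, and $z+1$ otherwise. Cap all other scores at $z-2$. This vector has the required outcomes. For $\ell_\infty$, take $z=\mu+r-1$; then no score changes by more than $r$. For $\ell_1$ and $m=3$, take $z=\max\{\hat s(c),\hat s(d)\}+2$; then the total change is at most $\max\hat{\vec s}-\mu+5\le r$.
\end{proof}

\begin{lemma}\label{le:response}
Suppose that the set $K$ of viable candidates has at least two members.
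\begin{enumerate}
\item[(a)] Let $K=M$, or let the voters be direct and no candidate be marginal. A voter moves if and only if she votes outside $K$ or for her last choice in $K$. She then moves to her first choice in $K$.
\item[(b)] If $c$ is the only marginal candidate, every voter who votes for $c$ and ranks it last in $M$ has a move.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a_i,e\in K$ and $a_i\succ_i e$, then $a_i$ is the unique best ballot in $\vec s^{a_ie}$, and $i$ stays. In the remaining cases of (a), and in (b), let $d$ be the first choice of $i$ in $K$. For all $\vec s'\in S_i$ we have
\[
f(\vec s',d)\succeq_i f(\vec s')\succeq_i f(\vec s',a_i).
\]
Moreover, $d$ is strictly better than $a_i$ in $\vec s^{de}$ for any $e\in K\setminus\{d\}$. So $d$ is a possible winner that dominates $a_i$. In (a) it is the voter's favorite among all the candidates to which she may move.
\end{proof}

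When two candidates remain we need the exact thresholds. Suppose that all candidates except $a,b$ are hopeless. The \emph{gap} is $g=s(a)-s(b)\pm\frac12$, with the plus sign if $a$ wins ties against $b$. Thus $a$ wins if and only if $g>0$.

\begin{lemma}\label{le:two}
In such a state, a voter with $a\succ_i b$ has exactly the following moves.
\begin{enumerate}
\item[(a)] If $|g+\frac12|\le R$ and $a_i\notin\{a,b\}$, she moves to $a$.
\item[(b)] If $|g+\frac12|\le R$ and $a_i=b$, she moves to $a$ if direct, and to $q_i$ if greedy.
\item[(c)] If $g=-R-\frac32$ and $a_i=b$, she moves to $a$.
\end{enumerate}
The case $b\succ_i a$ is symmetric, with $-g$ in place of $g$.
\end{lemma}
\begin{proof}
All ballots outside $\{a,b\}$ act as abstentions. Let $g'$ be the gap in a vector of $S_i$. Voting for $a$ is better than abstaining if $g'=-\frac12$, and is equivalent otherwise. Abstaining is better than voting for $b$ if $g'=\frac12$, and is equivalent otherwise.

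Each of these two values occurs in $S_i$ exactly when it is within $R$ of the gap without $i$. Indeed, to shift the gap by $k\le R$ under $\ell_1$, add $k$ votes to one candidate. Under $\ell_\infty$, add $\lceil k/2\rceil$ to one and remove $\lfloor k/2\rfloor$ from the other. The resulting scores differ by at most one, so they are nonnegative. Finally, the gap without $i$ is $g$ if $a_i\notin\{a,b\}$, and $g+1$ if $a_i=b$.
\end{proof}

As long as Lemma~\ref{le:two} applies, each voter moves at most twice. The gap rises only from values below $R$ and falls only from values above $-R$, so the bound $|g|\le R+\frac32$ is preserved.

\subsection{Flows and drifts}

Let $h$ be a function of the state. Its \emph{flow} $Fh$ is the sum, over all voters who have a move, of the change that the move would cause in $h$. Its \emph{drift} $\Delta h$ is its expected change in one step. Thus $Fh\ge\eps n$ implies $\Delta h\ge\eps$. If $e$ has the highest score, then $F\lambda_c\ge F(s(e)-s(c))$.

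For example, suppose that Lemma~\ref{le:two} applies and $|g|<R$. Let $x'$ and $y'$ count the voters who would move to a hopeless candidate from $b$ and from $a$, respectively. Both are zero for direct voters. For $c\notin\{a,b\}$,
\begin{equation}\label{eq:flow}
\begin{gathered}
Fs(a)=N_{ab}-s(a)-x',\qquad Fs(b)=N_{ba}-s(b)-y',\\
Fs(c)\le x'+y'-s(c).
\end{gathered}
\end{equation}

Fix $\eps\in(0,1)$ and a level $h_0$. We say that $h$ is \emph{pushed up} in a state if either $\Delta h\ge\eps$, or $|h-h_0|\le10$ and the next step increases $h$ with probability at least $\eps$. The second alternative lets us cross the marginal zone, where voters disagree about who can win. Let $L=\lceil\log^3n\rceil$.

\begin{lemma}\label{le:drift}
Let $R\gg\sqrt n$. Suppose that $h$ takes values in $\mathbb Z$ or in $\mathbb Z+\frac12$, and changes by at most $2$ per step. There is $\eps'>0$, depending only on $\eps$, such that w.h.p.\ the following hold uniformly over $0\le t\le t'\le3n$.
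\begin{enumerate}
\item[(a)] $h^{t'}-h^t=\sum_{j=t}^{t'-1}\Delta h(\vec a^j)+o(R)$.
\item[(b)] If $h$ is pushed up throughout $[t,t')$, then
$h^{t'}-h^t\ge\eps'(t'-t)-\eps^{-1}\log^2n$.
\item[(c)] If $h^t\ge z+L$, and $h$ is pushed up at all times in $[t,t')$ at which $z+10\le h<z+L$, then $h^{t'}\ge z+10$.
\end{enumerate}
\end{lemma}

The proof, in the appendix, is a standard martingale argument in the spirit of \citet{Hajek82}. We apply the lemma to finitely many functions and constants. From now on we work on the event that all its conclusions hold, and take $n$ large. We use $\eps$ and $\kappa$ for small positive constants.

\subsection{The first round and the runoff}

\begin{lemma}\label{le:first}
Let $R\gg\sqrt n$, and let $t_0$ be the first time at which some candidate is not viable or an equilibrium is reached. W.h.p.\ $t_0\le n/m+o(n)$, with equality if all candidates are still viable at $t_0$. Also, for all $t\le t_0$, the number of voters with ranking $\sigma$ who vote for $e$ is
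\[
\frac{n_\sigma}{m}+tp_\sigma\bigl(\mathbf 1[e\text{ is first in }\sigma]-\mathbf 1[e\text{ is last in }\sigma]\bigr)+o(t+\min\{R,n\}),
\]
where $n_\sigma$ voters have ranking $\sigma$. In particular, $s^t(e)=n/m+tB(e)$ up to the same error.
\end{lemma}
\begin{proof}
The initial counts have mean $n_\sigma/m$ and variance $O(n)$. By Lemma~\ref{le:response}(a), until $t_0$ the only voters who move are the $n/m+o(n)$ who start at their last choice. Each moves once, to her first choice, and they do so in uniformly random order. A fraction $p_\sigma+o(1)$ of them have ranking $\sigma$. By the inequality of \citet{Hoeffding63} for sampling without replacement, w.h.p.\ the count of $\sigma$ among the first $t$ is within $\sqrt t\log n=o(t+\sqrt n)$ of its mean, for all $t$.
\end{proof}

The next lemma shows that the runoff does not stop on the wrong side.

\begin{lemma}\label{le:runoff}
Let $R\gg\sqrt n$ and $p(a\succ b)>\frac12$, and fix $\eta>0$. Suppose that at some time $t_1\le n$ we have $|g|<R$, and at least $\eta n$ voters who prefer $a$ to $b$ vote for $b$. If all other candidates are hopeless from $t_1$ on, then an equilibrium is reached by time $3n$, and $a$ wins.
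\end{lemma}
\begin{proof}
Each voter moves at most twice after $t_1$, so an equilibrium is reached by time $3n$. Decrease $\eta$ so that $N_{ab}-N_{ba}\ge2\eta n$. Let $x$ count the voters who prefer $a$ to $b$ and vote for $b$. It never increases, and it falls by at most one per step.

Assume that $g<0$ in the equilibrium. Since $g\ge-R-\frac32$, Lemma~\ref{le:two} gives $x=0$ there. So there is a period of at least $\eta n/2-1$ steps in which $\eta n/2\le x\le\eta n$. From the start of this period on, (\ref{eq:flow}) gives
\[
Fg=N_{ab}-N_{ba}-(s(a)-s(b))-x'+y'\ge\eta n\qquad\text{if }-R<g<0,
\]
because $x'\le x$. If $g<-R$ during the period, then each of the $x$ voters has a move that increases $g$. So during the period $g$ is pushed up whenever it is negative, with $h_0=-R$.

By Lemma~\ref{le:drift}(b), $g$ reaches $-R+L$ in the period. By Lemma~\ref{le:drift}(c), it exceeds $-R$ in the equilibrium. But then Lemma~\ref{le:two} shows that all $N_{ab}>n/2$ voters who prefer $a$ vote for $a$, contradicting $g<0$.
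\end{proof}

\subsection{Three candidates}

\begin{theorem}\label{th:main}
Let $m=3$, with greedy or direct voters. Suppose that $R\gg\sqrt n$ and $\limsup R/n<\rho$. Suppose also that $B$ has a unique minimizer, and that the other two candidates are not tied by majority under $p$. Then w.h.p.\ the random dynamics reach an equilibrium within $3n$ steps, and elect the Baldwin winner of $p$. In particular, they elect the Condorcet winner of $p$ if there is one.
\end{theorem}
\begin{proof}
By passing to subsequences, we may assume $R/(\rho n)\to\theta\in[0,1)$. Let $c$ minimize $B$, let $a,b$ be the other candidates, and put $h_e=s(e)-s(c)$.

\emph{Step 1: $c$ falls behind.}
By Lemma~\ref{le:first}, $t_0=R/(3\rho)+o(R)$, and $c$ is the candidate that stops being viable. Let $t_1=t_0+L^2$. Since $L^2=o(R)$, throughout $[t_0,t_1]$ we have
\[
h_e=\frac{B(e)-B(c)}{3\rho}R+o(R)\ge\kappa R\qquad(e=a,b).
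\]
So in this interval $a$ and $b$ are viable, $|g|<R$, and any candidate with the highest score maximizes $B$. Up to $o(n)$ voters, those with any given ranking vote for their first, second and last choices in the proportions
\begin{equation}\label{eq:shares}
\tfrac{1+\theta}3,\qquad\tfrac13,\qquad\tfrac{1-\theta}3.
\end{equation}

\emph{Step 2: an inequality for Borda winners.}
Suppose that $a$ maximizes $B$. Let $X$ count the $cab$ voters who vote for $b$, and $Y$ the $cba$ voters who vote for $a$. In (\ref{eq:flow}) we have $x'\le X$ and $y'\le Y$. We claim that throughout $[t_0,t_1]$,
\begin{equation}\label{eq:key}
N_{ab}-2X-Y\ge R+\eps n.
\end{equation}
By (\ref{eq:shares}), $\frac3n(N_{ab}-2X-Y-R)$ tends to
\[
\Gamma=3p(a\succ b)-(1-\theta)(2p_{cab}+p_{cba})-\theta\bigl(B(a)-B(c)\bigr).
\]
Both $\Gamma$ and $B(a)-B(b)$ are linear in $p$, with the following coefficients.
\[
\begin{array}{c|cccccc}
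&abc&acb&cab&bac&bca&cba\\\hline
\Gamma&3-2\theta&3-\theta&1+3\theta&-\theta&\theta&3\theta-1\\
B(a)-B(b)&1&2&1&-1&-2&-1\\
\text{difference}&2-2\theta&1-\theta&3\theta&1-\theta&2+\theta&3\theta
\end{array}
\]
As $B(a)\ge B(b)$, we get $\Gamma\ge(1-\theta)\last_M(c)$. This is positive because $B(c)<0$, which proves (\ref{eq:key}). The symmetric inequality holds if $b$ maximizes $B$.

\emph{Step 3: $c$ becomes hopeless.}
We check that $\lambda_c$ is pushed up throughout $[t_0,t_1)$, with $h_0=R$. Let $e$ have the highest score.
\begin{itemize}
\item If $c$ is viable, Lemma~\ref{le:response}(a) and (\ref{eq:shares}) give $Fh_e=(1-\theta)\rho n+o(n)$.
\item If $c$ is marginal, Lemma~\ref{le:response}(b) gives $(1-\theta)\last_M(c)n/3-o(n)$ voters who would leave $c$. Each such move increases $\lambda_c$.
\item If $c$ is hopeless, (\ref{eq:flow}) and (\ref{eq:key}) give $Fh_e\ge\eps n-o(n)$.
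\end{itemize}
By Lemma~\ref{le:drift}(b), $\lambda_c\ge R+L$ at time $t_1$. Name the candidates so that $a$ has the highest score at $t_1$. Then $h_a\ge R+L$ at that time, and (\ref{eq:key}) holds.

Assume, toward a contradiction, that there is a first time $T>t_1$ at which $c$ is not hopeless. Lemma~\ref{le:two} governs all steps from $t_1$ to $T$. So $T\le3n$, the counts $X,Y$ do not increase, and (\ref{eq:key}) holds until $T$.

\emph{Step 4: the score of $c$ hardly rises.}
We claim that
\begin{equation}\label{eq:mono}
s^{t'}(c)\le s^t(c)+o(R)\qquad(t_1\le t\le t'\le T).
\end{equation}
For direct voters this is immediate. For greedy voters, let $u$ count those who prefer $a$ to $b$ and vote for $c$. If $|g+\frac12|\le R$, then $Fu=X-u$ and $FX=-X$. Otherwise $Fu=0$ and $FX\le0$. Hence
\[
\Delta(X-u)\le0\ \text{ if }X\ge u,\qquad\qquad\Delta u\le0\ \text{ if }u\ge X.
\]
At time $t_1$ we have $X-u\le o(R)$, by Lemma~\ref{le:first} applied to the ranking $cab$. Apply Lemma~\ref{le:drift}(a) from just after the last time at which $X<u$, or from $t_1$ if there is none. This gives $X^t\le u^t+o(R)$.

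Next, apply it to $u$ from just after the last time in $[t,t')$ at which $u<X$, or from $t$ if there is none. Since $X$ does not increase,
\[
u^{t'}\le\max\{u^t,X^t\}+o(R)\le u^t+o(R).
\]
The same argument, with $Y$, applies to the remaining voters of $c$. This proves (\ref{eq:mono}).

\emph{Step 5: $c$ does not return.}
Let $\Sigma=h_a+h_b=n-3s(c)$. By (\ref{eq:mono}), $\Sigma$ falls by at most $o(R)$ over any part of $[t_1,T]$. We have $\Sigma^{t_1}\ge(1+\kappa)R$ and $\Sigma^T<2R+20$. Consider a time in $[t_1,T)$ at which $R+10\le h_a<R+L$.
\begin{itemize}
\item If $g>R$, then $2h_a\ge\Sigma+R\ge(2+\kappa)R-o(R)$, which contradicts $h_a<R+L$.
\item If $g<-R$, then $\Sigma\ge2h_a+R\ge3R$, which contradicts the bound on $\Sigma^T$.
\end{itemize}
So $|g|<R$, and (\ref{eq:flow}) and (\ref{eq:key}) give $Fh_a\ge\eps n-L$. Thus $h_a$ is pushed up at all such times. By Lemma~\ref{le:drift}(c), $h_a^T\ge R+10$, and $c$ is hopeless at $T$ after all.

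Therefore $c$ is hopeless from $t_1$ on. By (\ref{eq:shares}), at time $t_1$ at least $(1-\theta)n/6-o(n)$ voters prefer the majority winner among $a,b$ but vote for the other one. Lemma~\ref{le:runoff} completes the proof.
\end{proof}

\begin{proposition}\label{pr:outside}
Let $m\ge3$, with greedy or direct voters.
\begin{enumerate}
\item[(a)] If $R=O(\sqrt n)$, every candidate wins with probability bounded away from zero. If $R\ll\sqrt n$, this probability tends to $1/m$.
\item[(b)] If $\liminf R/n>\rho$ and $B$ has a unique maximizer, then w.h.p.\ the random dynamics converge and elect it. For $m=3$ this is the Borda winner.
\end{enumerate}
\end{proposition}
\begin{proof}
If one candidate initially leads all others by $R+10$, the initial state is an equilibrium by Lemma~\ref{le:pivot}. So (a) follows from symmetry and the central limit theorem. In (b), Lemma~\ref{le:first} bounds all lags up to time $t_0$ by $\rho n+o(n)$. Hence all candidates stay viable, and the dynamics end with $s(e)=(1+B(e))n/m+o(n)$.
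\end{proof}

In Example~\ref{ex} we have $B=(0.04,\,0.12,\,-0.16)$, so $\rho=7/75$. The winner changes from $a$ to $b$ at this value of $R/n$.

\subsection{Convergence under broader conditions}

We now take direct voters and $\sqrt n\ll R\ll n$. The proofs of the two theorems below are in the appendix.

\paragraph{Diverse population}
Theorem~\ref{th:main} might appear to rely on all voters giving up on a candidate at the same moment. The following result dispenses with this.

\begin{theorem}\label{th:diverse}
Let $m=3$, and let $p$ be as in Theorem~\ref{th:main}. Suppose that the voters are direct, and that their uncertainty levels $r_i$ are drawn independently and uniformly from $\{0,\dots,r\}$, where $\sqrt n\ll r\ll n$. Then w.h.p.\ the random dynamics reach an equilibrium within $3n$ steps, and elect the Baldwin winner of $p$.
\end{theorem}

\paragraph{More candidates}
After $j-1$ eliminations, a voter has a move if her initial ballot is one of $j$ candidates: an eliminated one, or her last choice among the rest. Only in the latter case does a surviving candidate lose a vote. This leads to the following rule.

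\begin{definition}[Harmonic race]
All candidates start at position $0$, and $K_1=M$. In round $j=1,\dots,m-2$, each $c\in K_j$ moves along the real line with velocity
\[
v_j(c)=\first_{K_j}(c)-\tfrac1j\last_{K_j}(c).
\]
The round ends when the distance between the first and the last member of $K_j$ reaches $1$. The last member is removed, giving $K_{j+1}$, and the others keep their positions. The winner is the majority winner in $K_{m-1}$.

We call $p$ \emph{regular} if all $p_\sigma$ are positive, every round ends and has a unique last member, and the final majority is strict.
\end{definition}

\begin{theorem}\label{th:many}
Let $m\ge3$ and let $p$ be regular. Suppose that the voters are direct, the distance is $\ell_\infty$, and $\sqrt n\ll R\ll n$. Then w.h.p.\ the random dynamics reach an equilibrium within $3n$ steps, and elect the winner of the harmonic race.
\end{theorem}

\begin{proposition}\label{pr:race}
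Lebesgue-almost every $p$ is regular. On regular distributions the harmonic race never elects a Condorcet loser, and it satisfies the Condorcet criterion if and only if $m=3$.
\end{proposition}
\begin{proof}
Zero probabilities and majority ties occur on a null set. Suppose that round $j$ is the first that does not end with a unique last member, and let $z$ be the positions at its start. If the round never ends, all its velocities are equal. Otherwise, two candidates $c,d$ reach distance $1$ from a leader $e$ simultaneously. In both cases, some distinct $c,d,e\in K_j$ satisfy
\begin{equation}\label{eq:tie}
(1-z(e)+z(d))(v_j(e)-v_j(c))=(1-z(e)+z(c))(v_j(e)-v_j(d)).
\end{equation}
The first factor on each side is positive.

Take a ranking with $e$ first, $c$ last within $K_j$, and $M\setminus K_j$ at the bottom. Take a second ranking obtained by swapping $c$ and $d$. Shifting probability between the two changes neither the earlier rounds nor $v_j(e)$, and moves $v_j(c)$ and $v_j(d)$ in opposite directions. So (\ref{eq:tie}) has at most one solution on each line in this direction. There are finitely many choices of $K_1,\dots,K_j,c,d,e$, so Fubini's theorem gives the first claim.

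A Condorcet loser cannot win the final comparison. For $m=3$ the race is Baldwin's rule. For $m\ge4$, rank a candidate $w$ second with probability $\frac45$ and last otherwise, and order the others uniformly. Then $p(w\succ d)=\frac45\cdot\frac{m-2}{m-1}>\frac12$ for all $d\ne w$, whereas $B(w)<0<B(d)$. These strict inequalities also hold at nearby regular distributions, where the Condorcet winner $w$ is removed first.
\end{proof}

\section{Discussion}

\subsection{The results and the desiderata}

Among the criteria that \citet{MLR14} set for a theory of voting are discriminative power and robustness. Within their ranges, our theorems establish both in a strong form. Almost all initial states and orders of play lead to one winner, and this winner does not depend on $r$. An analyst can therefore predict it without estimating the uncertainty level closely.

The results also show that the truthful state is atypical. In a large election it usually rules out candidates before anyone has moved, on the basis of first places alone. A random state keeps every candidate in the race until last places have had an effect. With three candidates, first and last places determine the Borda scores, and this suffices to protect the Condorcet winner.

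\subsection{Conclusion and future work}

Local dominance can lead uncoordinated Plurality voters to compute a Condorcet rule on three candidates. For online polls that allow revisions, this suggests testing a design in which each participant receives a random default vote.

Our results are asymptotic, and give no useful bounds for electorates as small as those simulated by Meir et al. They also exclude ties in the limiting distribution, and with them impartial culture. For $m\ge4$ we have not determined the winner in the middle range for greedy voters, who may revive an eliminated candidate. The same is true of the $\ell_1$ distance, under which two viable candidates need not be able to tie for the lead.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{le:drift}]
(a) The process $h^t-h^0-\sum_{j<t}\Delta h(\vec a^j)$ is a martingale with variance at most $12n$ at time $3n$. By Kolmogorov's inequality, w.h.p.\ its absolute value stays below $R^{1/2}n^{1/4}=o(R)$.

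(b) Let $\Lambda=3/\eps$. Define an increasing convex function $\phi$ by
\[
\phi(z+1)-\phi(z)=\Lambda^{k(z)},\qquad k(z)=\min\{24,\max\{0,z-h_0+12\}\}.
\]
If $\Delta h\ge\eps$, then $\Delta\phi(h)\ge\eps$ by convexity. In the second alternative of being pushed up, $k=k(h)$ lies in $[2,22]$, and
$\Delta\phi(h)\ge\eps\Lambda^k-2\Lambda^{k-1}\ge1$.

The increments of $\phi(h)$ are bounded by a constant. By Azuma's inequality and a union bound, w.h.p.\ its change over every interval $[t,t']$ is within $\sqrt{t'-t}\log n$ of the sum of its drifts. So if $h$ is pushed up throughout $[t,t')$, then
\[
\phi(h^{t'})-\phi(h^t)\ge\eps(t'-t)-\sqrt{t'-t}\log n\ge\frac\eps2(t'-t)-\frac{\log^2n}{2\eps}.
\]
The slopes of $\phi$ lie in $[1,\Lambda^{24}]$, so (b) holds with $\eps'=\eps/(2\Lambda^{24})$.

(c) Otherwise, take the first time after $t$ with $h<z+10$, and the last earlier time with $h\ge z+L$. From the step after the latter until the former, $h$ is pushed up and falls by at least $L-12$. This contradicts (b).
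\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:diverse}]
Let $R_i$ and $R$ be the reaches that correspond to $r_i$ and $r$. Lemmas~\ref{le:pivot}--\ref{le:two} apply to each voter with her own reach, and the proof of Lemma~\ref{le:drift} is unchanged. Let $c$ minimize $B$, and let $\mu=p(a\succ b)-p(b\succ a)>0$. In this proof, put $g=s(a)-s(b)$, $h_e=s(e)-s(c)$ and $\Sigma=h_a+h_b$.

W.h.p.\ the initial scores differ by $o(R)$. Also w.h.p., uniformly over $y\in[0,1]$, there are $yp_\sigma n/3+o(n)$ voters with ranking $\sigma$, a given initial vote, and $R_i\le yR$. These counts remain valid for $O(R)$ steps.

Consider a state in this period. Let $\gamma R\le R$ be the lag of the second candidate, and let $\beta R$ be the smaller of $R$ and the lag of the third. Apart from $o(n)$ exceptions, voters with $R_i>\beta R$ see three viable candidates. Those with $\gamma R<R_i<\beta R$ see two viable candidates and a hopeless one, and the rest have no move. By Lemma~\ref{le:response}(a),
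\begin{equation}\label{eq:mix}
\tfrac3nFs(e)=(1-\beta)B(e)+(\beta-\gamma)V(e)+o(1).
\end{equation}
Here $V=-1$ for the third candidate, and $V(e)=3p(e\succ e')-1$ when $e,e'$ are the top two.

\emph{The start.}
Let $t_1=\lceil\delta_0R\rceil$ for a small constant $\delta_0>0$. Until $t_1$ we have $\beta\le2\delta_0+o(1)$, so $Fh_a,Fh_b\ge\eps n$. By Lemma~\ref{le:drift}(a), there is a constant $\delta\in(0,\frac1{10})$ such that $h_a,h_b\ge5\delta R$ and $|g|\le R/2$ at time $t_1$.

\emph{The elimination.}
Let $t_2$ be the first time $t>t_1$ at which $|g|\ge(1-\delta)R$, or $\min\{h_a,h_b\}<4\delta R$, or $t\ge t_1+CR$. The constant $C$ is chosen below. In $[t_1,t_2)$ candidate $c$ is third, and the two coefficients in (\ref{eq:mix}) are nonnegative with sum at least $\delta$. Hence $Fh_a\ge\eps n$ and $Fh_b\ge-o(n)$. The first inequality implies that $\Omega(n)$ voters have a move, so $\Delta h_b\ge-o(1)$. By Lemma~\ref{le:drift}(a), $h_a,h_b\ge5\delta R-o(R)$ through time $t_2$.

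Before $t_2$, we have $\beta=1$ whenever $h_a\ge R$ or $|g|\ge(1-4\delta)R$. In that case
\[
Fg=(1-\gamma)\mu n+o(n)\ge\eps n.
\]
So $g^{t_2}>-(1-\delta)R$ by Lemma~\ref{le:drift}(c). The constant $\eps$ does not depend on $C$, and we take $C=6/\eps'$. If $t_2\ge t_1+CR$, then Lemma~\ref{le:drift}(b) would give $h_a\ge R$ from time $t_1+2R/\eps'$ on, followed by a rise of more than $3R$ in $g$. This is impossible. We conclude that at time $t_2$,
\[
g\ge(1-\delta)R,\qquad\Sigma=g+2h_b\ge(1+7\delta)R.
\]

\emph{The end.}
Let $z=(1-2\delta)R$, and consider the steps after $t_2$ for as long as $g\ge z$. By induction, $\Sigma$ does not decrease: $h_a=(\Sigma+g)/2\ge(1+2\delta)R$, so $c$ is hopeless for everyone and gains no votes. Each voter moves at most once, and those with $R_i\le z-10$ do not move.

Each ballot contributes $1$, $-1$ or $0$ to $g$. The flow $Fg$ is the total contribution of the voters' responses, minus $g$, where a voter with no move responds with her current ballot. Suppose that $z\le g<z+L$, so that $g=o(n)$. The responses of the voters with $R_i\le z-10$ are their ballots at time $t_2$, which contribute $o(n)$ in total. Those with $R_i\ge z+L+10$ respond with their favorite among $a,b$. Only $o(n)$ voters lie in between. Hence $Fg=2\delta\mu n+o(n)$.

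By Lemma~\ref{le:drift}(c), $g$ never falls below $z$. So the dynamics stop by time $t_2+n$, and $a$ wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
W.h.p.\ the initial scores differ by $o(R)$, and for the first $O(R)$ steps there are $p_\sigma n/m+o(n)$ voters with any given ranking $\sigma$ and any given vote. Consider a state in this period in which the members of $K_j$ are viable and all others are hopeless, where $1\le j\le m-1$. By Lemma~\ref{le:response}(a), $jn/m+o(n)$ voters have a move, and
\begin{equation}\label{eq:velocity}
\Delta s(c)=\begin{cases}v_j(c)+o(1)&c\in K_j,\\-1/j+o(1)&c\notin K_j.\end{cases}
\end{equation}
Here $v_{m-1}$ is defined by the same formula as the other velocities. Since all $p_\sigma$ are positive, $v_j(e)>-1/j$ for $e\in K_j$. So the lag of every hopeless candidate is pushed up in such a state.

We show by induction on $j\le m-1$ that at some time $T_j=O(R)$:
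\begin{enumerate}
\item Score differences within $K_j$ are, up to $o(R)$, equal to $R$ times the differences of positions after $j-1$ rounds of the race.
\item Every candidate outside $K_j$ has lag at least $R+L$.
\end{enumerate}
This holds with $T_1=0$. Suppose that it holds for some $j\le m-2$, and let round $j$ have duration $\tau>0$ and remove $c$. Let $T$ be the first time after $T_j$ at which a member of $K_j$ is not viable, or a non-member is not hopeless, or $(\tau+1)R$ steps have passed.

By Lemma~\ref{le:drift}(b), at any time $t\in[T_j,T]$ the non-members have lag at least $R+L/2+\eps'(t-T_j)$. So they are still hopeless at $T$. By Lemma~\ref{le:drift}(a) and (\ref{eq:velocity}), score differences within $K_j$ follow the linear motion of round $j$ up to $o(R)$, with space and time scaled by $R$. In this motion, the distance between the first and last members is a convex function of time. It is below $1$ at time $0$ and equals $1$ at time $\tau$. Hence $T=T_j+\tau R+o(R)$, and by regularity it is $c$ that stops being viable.

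Let $T_{j+1}=T+L^2$. Throughout $[T,T_{j+1}]$, the members of $K_{j+1}$ are viable, and the candidates outside $K_j$ have lag $R+\Omega(R)$. Any candidate $e$ with the highest score is first in the race at the end of round $j$. Its distance from $c$ grew during the round, so $v_j(e)>v_j(c)$. We check that $\lambda_c$ is pushed up, with $h_0=R$. If $c$ is viable, this follows from (\ref{eq:velocity}) for $j$. If $c$ is hopeless, it follows from (\ref{eq:velocity}) for $j+1$. If $c$ is marginal, it follows from Lemma~\ref{le:response}(b) and $\last_M(c)>0$. By Lemma~\ref{le:drift}(b), $\lambda_c\ge R+L$ at time $T_{j+1}$, which completes the induction.

Now let $K_{m-1}=\{a,b\}$ and $t_1=T_{m-1}$. At this time $|s(a)-s(b)|\le(1-\kappa)R$. Consider the steps after $t_1$ for as long as all other candidates are hopeless; there are at most $2n$ of them. No voter moves out of $\{a,b\}$. So for each $c\notin\{a,b\}$, the quantity
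\[
s(a)+s(b)-2s(c)=2\lambda_c-|s(a)-s(b)|
\]
does not decrease, and it remains at least $(1+\kappa)R$. If $\lambda_c<R+L$, this forces $|g|<R$, and (\ref{eq:flow}) gives
\[
F\lambda_c\ge\min\{N_{ab},N_{ba}\}-R-L\ge\eps n.
\]
By Lemma~\ref{le:drift}(c), there is no first time at which one of these candidates ceases to be hopeless. At time $t_1$, at least $n/(2m)-o(n)$ voters prefer the majority winner among $a,b$ but vote for the other one. Lemma~\ref{le:runoff} completes the proof.
\end{proof}

\end{document}
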